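# Fixed Point Theorems for the Lyapunov Functional: Weak Compactness and a Sharp Theorem of Lifshitz Type

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, mappings satisfying $\varphi(S^nx,S^ny)\le k^2\varphi(x,y)$ for all $n$ are studied, where $\varphi$ is the Lyapunov functional of a real smooth Banach space. For $0<k\le1$, all such self-mappings of nonempty bounded closed convex sets have fixed points if and only if the space is reflexive and strictly convex. For $k<\sqrt2$, a new iterative scheme converges strongly to a fixed point, provided that an orbit is bounded and the space is uniformly smooth and uniformly convex with a mild integrability condition on a modulus of convexity (power type suffices). The constant $\sqrt2$ is shown to be optimal for this class of spaces. Applications to maximal monotone operators and convex functionals are given.

## 1. Introduction and preliminaries

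Two questions have long guided metric fixed point theory. The first asks whether the fixed point property for nonexpansive mappings is the same as weak compactness, or reflexivity. Weak compactness is not sufficient [2] and reflexivity is not necessary [3, 4], while the recent preprint [5] asserts that reflexivity is sufficient. The second, raised in [6], asks how large a common Lipschitz constant of the iterates may be. In Hilbert spaces, Lifshitz [7] obtained fixed points below $\sqrt2$, and Baillon [8] gave a counterexample with constant $\pi/2$. In other spaces the known bounds depend on the geometry of the norm [6, 10]. To carry Hilbert space algorithms over to Banach spaces, Wei and Zhou [1] replaced nonexpansiveness by the condition $\varphi(Sx,Sy)\le\varphi(x,y)$, and assumed that solutions exist. What are the answers to the two questions when distances are measured in their way?

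First, we prove that in a smooth and strictly convex space, a bounded closed convex set is weakly compact exactly when all its nonempty closed convex subsets have the fixed point property for the mappings of [1]. Without weak compactness, even the contraction principle fails. Then, we extend Lifshitz's theorem, with the same constant $\sqrt2$, to all uniformly smooth and uniformly convex spaces satisfying condition (D) below. The proof is an iterative scheme that alternates between averaging in the space and averaging in its dual. Moreover, we construct a space of this class in which the theorem fails at exactly $\sqrt2$. Finally, we apply the results to zero points and minimizers.

The closest earlier result known to us is the existence theorem of Kocourek, Takahashi and Yao [12], which builds on [11] and covers one mapping with $k=1$ in a smooth, strictly convex and reflexive space. To our knowledge, its converse, the range $1<k<\sqrt2$ and the optimality of that range are new. Outside Hilbert spaces, our results concern $\varphi$ and not the norm distance.

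From now on, $E$ is a real smooth Banach space and $J:E\to E^*$ is its normalized duality mapping. Thus $2Jx$ is the Gâteaux derivative of $\|\cdot\|^2$ at $x$.

**Definition 1.1** The Lyapunov functional of $E$ is
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

For unit vectors $u,v$ and $r,s\ge0$ we have
$$\varphi(ru,sv)=(r-s)^2+rs\,\varphi(u,v).\tag{1.1}$$
In particular,
$$\big|\|x\|-\|y\|\big|\le\sqrt{\varphi(x,y)}.\tag{1.2}$$
If $E$ is strictly convex, then $\varphi(x,y)=0$ only for $x=y$. In general, $\sqrt\varphi$ is not symmetric and does not satisfy the triangle inequality.

**Lemma 1.1** [1, 13] *Let $E$ be uniformly smooth and uniformly convex. Then $J$ is a bijection, $J^{-1}$ is the duality mapping of $E^*$, and both are uniformly continuous on bounded sets. If $C\subset E$ is nonempty, closed and convex, then $\varphi(\cdot,x)$ has a unique minimizer $Q_Cx$ on $C$, and $\varphi(y,Q_Cx)\le\varphi(y,x)$ for all $y\in C$.*

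**Lemma 1.2** *Let $h$ be a real convex function on a convex set $D\subset E$. If $b$ minimizes $P=\|\cdot\|^2+h$ on $D$, then $P(y)\ge P(b)+\varphi(y,b)$ for all $y\in D$.*

**Proof** Comparing $b$ with $b+\lambda(y-b)$ and letting $\lambda\downarrow0$ gives $2\langle y-b,Jb\rangle+h(y)-h(b)\ge0$. This is the assertion. □

The next lemma is a case of the one-sided James theorem of Cascales, Orihuela and Pérez. We include a short proof.

**Lemma 1.3** [14] *Let $K$ be a bounded closed convex subset of a separable Banach space $X$, and let $b\in X\setminus K$. If $K$ is not weakly compact, then some $x^*\in X^*$ with $\sup_Kx^*<x^*(b)$ does not attain its supremum on $K$.*

**Proof** We use Simons' inequality [15]: if $\{h_n\}$ is a uniformly bounded sequence of functions on $K$ and every countable convex combination of them attains its supremum, then
$$\inf\{\sup\nolimits_Kh:h\in\operatorname{co}\{h_n\}\}\le\sup\nolimits_K\limsup_nh_n .$$

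We may take $b=0$. Put $\sigma(x^*)=\sup_Kx^*$ and $\kappa=\sup_K\|\cdot\|$. The weak\* closure of $K$ contains some $z\in X^{**}\setminus X$. As $X$ is separable, there is a weak\* null sequence $\{f_n\}$ in the dual unit ball with $z(f_n)\ge a>0$.

Suppose that the lemma fails. If $\sigma(y^*)<-\kappa$, then Simons' inequality applies to $h_n=y^*+f_n$ and gives $g\in\operatorname{co}\{f_n\}$ with $\sigma(y^*+g)<-\kappa$. By separation, such a $y^*$ exists. Repeating the argument $m$ times gives
$$z(y^*)+ma\le\sigma(y^*+g_1+\dots+g_m)<-\kappa,$$
which is impossible for large $m$. □

**Definition 1.2** A mapping $S:C\to C$ is *$(\varphi,k)$-Lipschitzian* if $\varphi(Sx,Sy)\le k^2\varphi(x,y)$ for all $x,y\in C$. For $k=1$ this is the condition of [1], and we call $S$ *$\varphi$-nonexpansive*. If every iterate of $S$ is $(\varphi,k)$-Lipschitzian, then $S$ is *uniformly $(\varphi,k)$-Lipschitzian*.

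**Definition 1.3** A semigroup $\mathcal S$ of mappings is *left reversible* if $U\mathcal S\cap V\mathcal S\ne\emptyset$ for all $U,V\in\mathcal S$. All groups and all commutative semigroups are left reversible. For a bounded function $g$ on $\mathcal S$, put
$$\limsup_Vg(V)=\inf_{U\in\mathcal S}\ \sup_{V\in U\mathcal S}g(V).$$

Left reversibility makes this functional sublinear. It is also monotone, and $\limsup_Vg(V)\le\limsup_Vg(UV)$ for each $U\in\mathcal S$. The following lemma is an immediate consequence.

**Lemma 1.4** *Let $\mathcal S$ be a left reversible semigroup of $(\varphi,k)$-Lipschitzian self-mappings of $C$, and let $z\in C$ have a bounded orbit. Let $P(y)$ be either $\limsup_V\varphi(y,Vz)$ or $\limsup_V\varphi(Vz,y)$. Then $P(Uy)\le k^2P(y)$ for all $y\in C$ and $U\in\mathcal S$.*

**Definition 1.4** Let $\delta_X$ denote the modulus of convexity of $X$. A uniformly smooth and uniformly convex space $E$ satisfies *condition* (D) if
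$$\int_0^1\log\frac1{\delta_X(\varepsilon)}\,d\varepsilon<\infty\qquad\text{for }X=E\text{ or for }X=E^* .$$
Fix one such $X$. Put $d(x,y)=\|x-y\|$ if $X=E$, and $d(x,y)=\|Jx-Jy\|$ if $X=E^*$. Define
$$\omega_R(t)=\sup\{d(x,y):\|x\|,\|y\|\le R,\ \varphi(x,y)\le t\}.$$

By Lemma 1.1, $d$ is a complete metric inducing the norm topology.

**Remark 1.1** Condition (D) holds whenever the modulus of convexity or of smoothness is of power type. This includes the $L^p$, Sobolev and Schatten spaces for $1<p<\infty$.

**Lemma 1.5** *Under condition* (D), $\sum_{j\ge0}\omega_R(c\theta^j)<\infty$ *for all $R,c>0$ and $0<\theta<1$.*

**Proof** Since $\varphi(x,y)$ is the Lyapunov functional of $E^*$ at $(Jy,Jx)$, it suffices to treat $X=E$. For unit vectors,
$$\varphi(u,v)\ge4-2\|u+v\|\ge4\delta_E(\|u-v\|).$$
Let $x=ru$ and $y=sv$, with $r,s\le R$ and $\|x-y\|\ge\varepsilon$. Then $|r-s|\ge\varepsilon/2$ or $\min\{r,s\}\|u-v\|\ge\varepsilon/2$. In both cases (1.1) yields
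$$\varphi(x,y)\ge g(\varepsilon):=\tfrac14\varepsilon^2\,\delta_E\big(\varepsilon/(2R)\big).$$
Hence at most $1+\log^+(c/g(\varepsilon))/\log(1/\theta)$ indices $j$ satisfy $\omega_R(c\theta^j)>\varepsilon$. Integrating over $0<\varepsilon<2R$ proves the lemma. □

The last two lemmas are standard and are needed only for the counterexample. We call a lattice norm *$p$-convex*, respectively *$q$-concave*, if for all finite families
$$\Big\|\Big(\sum|x_i|^p\Big)^{1/p}\Big\|^p\le\sum\|x_i\|^p,\qquad\text{respectively}\qquad\sum\|x_i\|^q\le\Big\|\Big(\sum|x_i|^q\Big)^{1/q}\Big\|^q .$$
For conjugate exponents, these two properties are dual to each other [17, Section 1.d].

**Lemma 1.6** *Let $N$ be a lattice norm on $\mathbb R^3$, and put*
$$\nu(\xi)=\inf\{N(y)^{8/9}\|h\|_2^{1/9}:\ y,h\ge0,\ |\xi|\le y^{8/9}h^{1/9}\}.$$
*Then $\nu$ is a lattice norm, and its dual $\nu^*$ is given by the same formula with $N^*$ in place of $N$. Moreover, $\nu$ is $\frac{18}{17}$-convex and $18$-concave.*

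**Proof** The first assertion is the Calderón–Lozanovskii theorem [16]. Let $p=18/17$ and $|\xi_i|\le y_i^{8/9}h_i^{1/9}$. Put $c_i=N(y_i)^{8/9}\|h_i\|_2^{1/9}$, and rescale the two factors so that $N(y_i)=\|h_i\|_2^2=c_i^p$. Hölder's inequality gives
$$\Big(\sum|\xi_i|^p\Big)^{1/p}\le\Big(\sum y_i\Big)^{8/9}\Big(\sum h_i^2\Big)^{1/18}.$$
So the left side has $\nu$-norm at most $(\sum c_i^p)^{1/p}$, and $\nu$ is $p$-convex. The same holds for $\nu^*$, so $\nu$ is $18$-concave. □

**Lemma 1.7** [17, Section 1.f] *Let $1<p\le2\le q<\infty$. A $p$-convex and $q$-concave Banach lattice has modulus of convexity of power type $q$ and modulus of smoothness of power type $p$.*

**Proof** Let $\|u\pm v\|\le1$. By $q$-concavity, the scalar two-point inequality and $p$-convexity,
$$\|u\|^q+(p-1)^{q/2}\|v\|^q\le\big\|(u^2+(p-1)v^2)^{1/2}\big\|^q\le\Big\|\Big(\frac{|u+v|^p+|u-v|^p}2\Big)^{1/p}\Big\|^q\le1 .$$
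This gives the convexity estimate. The smoothness estimate follows by applying it to the dual. □

## 2. Fixed point theorems and strong convergence of a new iterative scheme

**Theorem 2.1** *Let $E$ be smooth and strictly convex, let $C\subset E$ be nonempty, bounded, closed and convex, and let $0<k\le1$. The following are equivalent:*

(i) *$C$ is weakly compact;*

(ii) *for every nonempty closed convex $D\subset C$, every left reversible semigroup of $\varphi$-nonexpansive self-mappings of $D$ has a common fixed point;*

(iii) *for every nonempty closed convex $D\subset C$, every continuous $(\varphi,k)$-Lipschitzian self-mapping of $D$ has a fixed point.*

**Proof** The argument has five steps.

**Step 1.** (i) implies (ii), and (ii) implies (iii).

Fix $z\in D$ and put $P(y)=\limsup_V\varphi(y,Vz)$. Then $P-\|\cdot\|^2$ is convex and continuous, so $P$ has a minimizer $b$ on the weakly compact set $D$. By Lemmas 1.2 and 1.4,
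$$P(b)+\varphi(Ub,b)\le P(Ub)\le P(b)$$
for every $U$ in the semigroup. Thus $Ub=b$. Applying (ii) to the iterates of one mapping gives (iii).

In the remaining steps we assume that $C$ is not weakly compact, and show that (iii) fails.

**Step 2.** Some nonempty closed convex set $D\subset C$ has no element of least norm.

By the Eberlein–Šmulian theorem, we may shrink $C$ so that it lies in a separable closed subspace. By strict convexity, the norm is not constant on $C$. Choose $a,b\in C$ and $\rho$ with $\|a\|<\rho<\|b\|$.

The set $K=\{x\in C:\|x\|\le\rho\}$ contains $a+t(C-a)$ for small $t>0$, so it is not weakly compact. Lemma 1.3 gives a functional $x^*$ such that $s=\sup_Kx^*$ is not attained and $s<x^*(b)$. Put
$$D=\{x\in C:x^*(x)\ge s\}.$$
Then $b\in D$ and $D\cap K=\emptyset$, so $\|x\|>\rho$ on $D$.

Take $x_n\in K$ with $x^*(x_n)\to s$. There are $\lambda_n\to0$ such that $(1-\lambda_n)x_n+\lambda_nb\in D$. Hence $\inf_D\|\cdot\|=\rho$.

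**Step 3.** There is a bounded continuous convex function $H\ge0$ on $D$ such that, for each $\varepsilon\in(0,1]$, every minimizing sequence of $\|\cdot\|^2+\varepsilon H$ on $D$ converges in norm.

We use a parametric form of the Borwein–Preiss construction; compare [18, 19]. Put $H_0=0$ and $K_0=\emptyset$. Given a bounded $H_{n-1}$, choose a polytope $K_n$ with $K_{n-1}\subset K_n\subset D$ such that
$$\min_{K_n}(\|\cdot\|^2+\varepsilon H_{n-1})\le\inf_D(\|\cdot\|^2+\varepsilon H_{n-1})+4^{-n}\quad\text{for all }\varepsilon\in[0,1].\tag{2.1}$$
Since $H_{n-1}$ is bounded, it suffices to add near-minimizers for a sufficiently fine finite set of values of $\varepsilon$. Put
$$H_n=H_{n-1}+2^{-n}\operatorname{dist}(\cdot,K_n),\qquad H=\lim_nH_n .$$
Then $H$ is convex and Lipschitz, $0\le H\le\operatorname{diam}D$, and $H=H_{n-1}$ on $K_n$.

Suppose that $x$ minimizes $\|\cdot\|^2+\varepsilon H$ on $D$ up to an error $t$. By (2.1),
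$$\|x\|^2+\varepsilon H_{n-1}(x)+\varepsilon2^{-n}\operatorname{dist}(x,K_n)\le\inf_D(\|\cdot\|^2+\varepsilon H_{n-1})+4^{-n}+t .$$
Hence $\operatorname{dist}(x,K_n)\le(2^{-n}+2^nt)/\varepsilon$ for all $n$. Since each $K_n$ is compact, every minimizing sequence is totally bounded. Its cluster points are minimizers, and strict convexity allows only one minimizer. Call it $x_\varepsilon$.

If $\varepsilon_i\to\varepsilon>0$, then $\{x_{\varepsilon_i}\}$ is a minimizing sequence for the parameter $\varepsilon$. Therefore $\varepsilon\mapsto x_\varepsilon$ is continuous on $(0,1]$.

**Step 4.** There are $\ell>0$ and a continuous curve $\gamma:(0,\ell]\to D$ such that
$$\varphi(\gamma(s),\gamma(t))\le\tfrac14(s-t)^2,\qquad\|\gamma(t)\|\le\rho+\tfrac t2 .\tag{2.2}$$

Apply Lemma 1.2 at $x_\varepsilon$ and at $x_{\varepsilon'}$, and add the two inequalities. This gives
$$\varphi(x_\varepsilon,x_{\varepsilon'})+\varphi(x_{\varepsilon'},x_\varepsilon)\le(\varepsilon'-\varepsilon)\big(H(x_\varepsilon)-H(x_{\varepsilon'})\big).\tag{2.3}$$
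So $H(x_\varepsilon)$ is nonincreasing in $\varepsilon$, and it has a finite limit $h_0$ as $\varepsilon\downarrow0$. The function
$$\tau(\varepsilon)=\varepsilon+h_0-H(x_\varepsilon)$$
is an increasing homeomorphism of $(0,1]$ onto an interval $(0,\ell]$. Define $\gamma(\tau(\varepsilon))=x_\varepsilon$.

The first inequality in (2.2) follows from (2.3) and $\alpha\beta\le(\alpha+\beta)^2/4$. Since $\|x_\varepsilon\|^2\le\rho^2+\varepsilon\operatorname{diam}D$, we have $\|\gamma(s)\|\to\rho$ as $s\downarrow0$. The second inequality now follows from the first and (1.2).

**Step 5.** Construction of the mapping.

Since $\|x\|>\rho$ on $D$, the formula
$$Sx=\gamma\big(\min\{k(\|x\|-\rho),\ell\}\big)$$
defines a continuous self-mapping of $D$. By (2.2) and (1.2),
$$\varphi(Sx,Sy)\le\tfrac14k^2(\|x\|-\|y\|)^2\le k^2\varphi(x,y).$$
Also $\|Sx\|-\rho\le\frac12(\|x\|-\rho)$, so $S$ has no fixed point. Thus (iii) fails. □

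**Corollary 2.1** *Let $E$ be smooth and $0<k\le1$. Every $(\varphi,k)$-Lipschitzian self-mapping of every nonempty bounded closed convex subset of $E$ has a fixed point if and only if $E$ is reflexive and strictly convex.*

**Proof** For strictly convex $E$, this follows from Theorem 2.1. Otherwise the unit sphere contains a segment $[a,b]$ with $a\ne b$. By smoothness, $J$ is constant on it, so $\varphi$ vanishes there. The discontinuous mapping that sends $a$ to $b$ and every other point of the segment to $a$ is therefore $(\varphi,k)$-Lipschitzian. It has no fixed point. □

We now turn to constants greater than one. Let $E$ be uniformly smooth and uniformly convex, and let $C\subset E$ be nonempty, closed and convex. Let $\mathcal S$ be a left reversible semigroup of $(\varphi,k)$-Lipschitzian self-mappings of $C$ with a bounded orbit, where $1\le k<\sqrt2$. By (1.2), every orbit is bounded.

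Choose $x_0\in C$ and numbers $M>0$, $\eta$, $\theta$ such that
$$M\ge\sup_{U\in\mathcal S}\varphi(Ux_0,x_0),\qquad k^2-1<\eta<\theta<1 .$$
Put $c_j=\theta^jM$, and define
$$\begin{aligned}
&\varphi_j(y,w)=\varphi(y,w),&&[y,w]_{j,\lambda}=(1-\lambda)y+\lambda w&&(j\text{ even}),\\
&\varphi_j(y,w)=\varphi(w,y),&&[y,w]_{j,\lambda}=J^{-1}\big((1-\lambda)Jy+\lambda Jw\big)&&(j\text{ odd}).
\end{aligned}$$
For $j\ge1$, a *$j$-correction* of $y\in C$ is the following operation:
$$\begin{cases}
\text{choose }U\in\mathcal S\text{ with }\varphi_j(Uy,y)>c_j,\\
\text{take the largest }\lambda\in\{\frac12,\frac14,\dots\}\text{ with }\varphi_j\big(Uy,[y,Uy]_{j,\lambda}\big)\ge\eta c_{j-1},\\
\text{replace }y\text{ by }Q_C[y,Uy]_{j,\lambda}.
\end{cases}\tag{2.4}$$
If such a $U$ exists, then so does $\lambda$, by continuity and the inequality $\eta c_{j-1}<c_j$.

**Theorem 2.2** *In this setting, assume that $E$ satisfies condition* (D). *Put $z_0=x_0$, and obtain $z_j$ from $z_{j-1}$ by making $j$-corrections as long as possible. Then each stage ends after finitely many corrections, and $\{z_j\}$ converges strongly to a common fixed point of $\mathcal S$.*

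**Proof** Put
$$R=\|x_0\|+3\sum_{i\ge0}\sqrt{c_i},\qquad\beta_j=2\omega_R(4c_{j-1}).$$
By Lemma 1.5, $\sum_j\beta_j<\infty$. We show by induction that $z_j$ is well defined and
$$\sup_{V\in\mathcal S}\varphi_j(Vz_j,z_j)\le c_j,\qquad\|z_j\|\le\|x_0\|+3\sum_{i<j}\sqrt{c_i}.\tag{2.5}$$
This holds for $j=0$. Assume it for $j-1$, write $z=z_{j-1}$ and $c=c_{j-1}$, and put
$$P(y)=\limsup_V\varphi_j(y,Vz),\qquad y\in E .$$
Since $\varphi_j(z,Vz)=\varphi_{j-1}(Vz,z)\le c$, we have $P(z)\le c$.

**Step 1.** If $P(y)\le2c$, then $\|y\|\le\|z\|+3\sqrt c\le R$ and $d(y,z)\le\beta_j$.

There is $V\in\mathcal S$ with $\varphi_j(y,Vz)\le4c$, and we also have $\varphi_j(z,Vz)\le c$. By (1.2), both $y$ and $Vz$ have norm at most $\|z\|+3\sqrt c$. Hence
$$d(y,z)\le d(y,Vz)+d(Vz,z)\le2\omega_R(4c).$$

**Step 2.** There is $a_j>0$ such that every $j$-correction of a point $y\in C$ with $P(y)\le c$ decreases $P$ by at least $a_j$.

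Write $w=Uy$ and $y'=[y,w]_{j,\lambda}$. Lemma 1.4 gives $P(w)\le k^2P(y)\le2c$. So $y$ and $w$, and hence $y'$, have norm at most $R$.

For either parity of $j$, the expression
$$(1-\lambda)\varphi_j(y,v)+\lambda\varphi_j(w,v)-\varphi_j(y',v)$$
equals $(1-\lambda)\|y\|^2+\lambda\|w\|^2-\|y'\|^2$, and so does not depend on $v$. Taking $v=y'$ shows that it is at least $\lambda\varphi_j(w,y')\ge\lambda\eta c$. Taking $v=Vz$ and passing to the upper limit, we obtain
$$P(y')\le(1-\lambda)P(y)+\lambda P(w)-\lambda\eta c\le P(y)-\lambda(\eta+1-k^2)c.\tag{2.6}$$
If $j$ is even, then $Q_Cy'=y'$. If $j$ is odd, then $P(Q_Cy')\le P(y')$ by Lemma 1.1.

It remains to bound $\lambda$ from below. By Lemma 1.1, $\varphi$ is uniformly continuous on bounded sets, and $[y,w]_{j,t}\to y$ as $t\downarrow0$, uniformly for $\|y\|,\|w\|\le R$. So there is $t_j\in\{\frac12,\frac14,\dots\}$ such that, for all these $y$ and $w$,
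$$\varphi_j\big(w,[y,w]_{j,t_j}\big)\ge\varphi_j(w,y)-(\theta-\eta)c .$$
Thus $\lambda\ge t_j$ in (2.4), and we may take $a_j=t_j(\eta+1-k^2)c$.

**Step 3.** The point $z_j$ is well defined and satisfies (2.5).

Since $P\ge0$ and $P(z)\le c$, Step 2 allows at most $c/a_j$ corrections. At the last point $z_j$ no correction is possible, which is the first inequality in (2.5). As $P(z_j)\le c$, Step 1 gives the second inequality, and also
$$d(z_j,z_{j-1})\le\beta_j.\tag{2.7}$$

**Step 4.** $\{z_j\}$ converges strongly to a common fixed point.

By (2.7), $z_j\to p$ for some $p\in C$. Fix $U\in\mathcal S$. By (2.5) and Lemma 1.5, $d(Uz_j,z_j)\to0$. Since $\varphi(Uz_j,Up)\le k^2\varphi(z_j,p)\to0$, we also have $d(Uz_j,Up)\to0$. Therefore $Up=p$. □

**Remark 2.1** In a Hilbert space, the two kinds of correction coincide, and the existence assertion of Theorem 2.2 becomes the theorem of Lifshitz [7] in the semigroup form of Downing and Ray [9]. In a Banach space, a bound on $\varphi(Uz,z)$ leads to a smaller bound with the arguments reversed. Alternating the two orders avoids any comparison between them, which is why the constant does not depend on $E$.

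The stopping rule in Theorem 2.2 involves the whole semigroup. For a single mapping it can be replaced by a finite one.

**Corollary 2.2** *Under the assumptions of Theorem 2.2, let $\mathcal S=\{S^m:m\ge1\}$. For $n\ge1$, define $x_n$ by*
$$\begin{cases}
z^n_0=x_0,\\
z^n_j\ (1\le j\le n)\text{ is obtained from }z^n_{j-1}\text{ by }j\text{-corrections, each using }S^m\text{ with}\\
\qquad\text{the least admissible }m\le n,\text{ until none is possible or }n\text{ have been made},\\
N(n)=\max\{N\le n:d(z^n_j,z^n_{j-1})\le\beta_j\text{ for }1\le j\le N\},\\
x_n=z^n_{N(n)}.
\end{cases}\tag{2.8}$$
*Then each $x_n$ requires finitely many evaluations of $S$ and $Q_C$, and $\{x_n\}$ converges strongly to a fixed point of $S$.*

**Proof** Run the scheme of Theorem 2.2, always using the least admissible exponent, and let $z_j\to p$. Its first $j$ stages involve finitely many corrections and exponents. Hence, for all large $n$, we have $z^n_i=z_i$ for $i\le j$, and $N(n)\ge j$ by (2.7). For these $n$,
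$$d(x_n,p)\le d(x_n,z_j)+d(z_j,p)\le2\sum_{i>j}\beta_i .$$
The right side tends to zero as $j\to\infty$. □

The next theorem shows that $k=\sqrt2$ cannot be allowed.

**Theorem 2.3** *There exist a separable Banach space $E$, with moduli of convexity and smoothness of power type, and a mapping $S$ of $E$ into its unit sphere, such that $S$ has no fixed point and*
$$\varphi(S^nx,S^ny)\le2\varphi(x,y)\qquad\text{for all }x,y\in E,\ n\ge1 .$$

**Proof** The argument has three steps.

**Step 1.** A norm on $\mathbb R^3$.

For $0\le r\le1$ and real $\sigma$, put
$$b(r)=r\sqrt{1-r^2/2},\qquad\tau(r)=\operatorname{artanh}(r/\sqrt2),$$
$$g_\sigma(r)=\big(1-r^2,\ b(r)e^{-\sigma\tau(r)},\ b(r)e^{\sigma\tau(r)}\big).$$
Then $2b(r)^2\le1$, $\|g_0(r)\|_2=1$ and
$$g_{\pm1}(r)=\big(1-r^2,\ r(1\mp r/\sqrt2),\ r(1\pm r/\sqrt2)\big).$$
With $\Delta=|\tau(r)-\tau(s)|$, direct calculation gives
$$\langle g_\sigma(r),g_{-\sigma}(s)\rangle=(1-r^2)(1-s^2)+2b(r)b(s)\cosh(\sigma\Delta),$$
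$$\langle g_1(r),g_{-1}(s)\rangle=1-(r-s)^2.\tag{2.9}$$

Take $\sigma=9/8$. We have $\Delta\le\log(1+\sqrt2)<8/9$, and $\Delta\le\sqrt2\,|r-s|$ because $\tau'\le\sqrt2$. Hence
$$\cosh(\sigma\Delta)-\cosh\Delta\le\tfrac18\Delta\sinh(\sigma\Delta)\le\tfrac14\Delta^2\le\tfrac12(r-s)^2 .$$
It follows that $\langle g_\sigma(r),g_{-\sigma}(s)\rangle\le1$ for all $r,s$. So the lattice norm
$$N(\xi)=\max_{0\le s\le1}\langle|\xi|,g_{-\sigma}(s)\rangle$$
satisfies $N(g_\sigma(r))\le1$ and $N^*(g_{-\sigma}(r))\le1$.

Let $\nu$ be the norm of Lemma 1.6. Since $g_{\pm1}=g_{\pm\sigma}^{8/9}\,g_0^{1/9}$ coordinatewise, both $\nu(g_1(r))$ and $\nu^*(g_{-1}(r))$ are at most $1$. By (2.9) with $s=r$,
$$\nu(g_1(r))=\nu^*(g_{-1}(r))=1.\tag{2.10}$$

**Step 2.** The space $E$.

Let $W$ be the set of finite words in the letters $-$ and $+$. Write a finitely supported function $x:W\to\mathbb R$ as $x=(a,u,v)$. Here $a$ is its value at the empty word, and $u(w)$, $v(w)$ are its values at the words obtained by prefixing $-$, respectively $+$, to $w$. Starting from $\|0\|=0$, define recursively
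$$\|(a,u,v)\|=\nu(|a|,\|u\|,\|v\|).\tag{2.11}$$
Induction on the greatest length of a word in the supports shows that this is a lattice norm which, like $\nu$, is $\frac{18}{17}$-convex and $18$-concave.

Let $E$ be the completion. The coordinate vectors form an unconditional basis of $E$, and (2.11) identifies $E$ with $\mathbb R\times E\times E$. By Lemma 1.7, both moduli of $E$ are of power type.

**Step 3.** The mapping $S$.

For $r=\|x\|\le1$, define
$$Sx=\big(1-r^2,\ (1-r/\sqrt2)\,x,\ (1+r/\sqrt2)\,x\big).$$
By (2.10), $\|Sx\|=\nu(g_1(r))=1$.

Let $s=\|y\|\le1$. By (2.10), the functional
$$(a,u,v)\mapsto(1-s^2)a+(1+s/\sqrt2)\langle u,Jy\rangle+(1-s/\sqrt2)\langle v,Jy\rangle$$
has norm at most $1$. It takes the value $1$ at $Sy$, so it equals $JSy$. Thus
$$\langle Sx,JSy\rangle=(1-r^2)(1-s^2)+(2-rs)\langle x,Jy\rangle ,$$
and consequently
$$\varphi(Sx,Sy)=2\varphi(x,y)-2rs\big(rs-\langle x,Jy\rangle\big).\tag{2.12}$$
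The right side is at most $2\varphi(x,y)$, and it equals $\varphi(x,y)$ when $r=s=1$. Since $S$ takes its values in the unit sphere,
$$\varphi(S^nx,S^ny)=\varphi(Sx,Sy)\le2\varphi(x,y)\qquad(n\ge1).$$

For $\|x\|>1$, put $Sx=S(x/\|x\|)$. By (1.1), the radial retraction onto the unit ball is $\varphi$-nonexpansive, so the estimate holds on all of $E$.

A fixed point $x$ would have norm $1$ and satisfy
$$x=\big(0,\ (1-1/\sqrt2)x,\ (1+1/\sqrt2)x\big).$$
By induction on the length of words, all coordinates of $x$ would vanish. This contradicts $\|x\|=1$. □

**Remark 2.2** The mapping is modelled on Baillon's example [8], which also pushes a ball into its sphere and then acts as a shift. In Hilbert space, a radius is sent to a quarter circle of length $\pi/2$. Here (2.12) gives $\varphi(S(ru),S(su))=2(r-s)^2$ for every unit vector $u$. So the image of a radius stays on the sphere, yet its length with respect to $\sqrt\varphi$ equals that of its chord, namely $\sqrt2$.

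**Remark 2.3** Theorems 2.2 and 2.3 determine the exact threshold for the class of spaces satisfying (D). They do not determine it for each individual space, such as Hilbert space. We do not know whether (D) can be omitted when $1<k<\sqrt2$.

## 3. Applications

The convergence theorems of [1] assume that a common solution exists. The results above supply such a solution under an invariance condition.

**Theorem 3.1** *Let $E$ be uniformly smooth and uniformly convex and satisfy* (D). *Let $T:E\to2^{E^*}$ be maximal monotone with $T^{-1}0\ne\emptyset$. Let $S:E\to E$ be uniformly $(\varphi,k)$-Lipschitzian, with $1\le k<\sqrt2$ and with a bounded orbit. If $S(T^{-1}0)\subset T^{-1}0$, then $T^{-1}0\cap\operatorname{Fix}(S)\ne\emptyset$, and scheme* (2.8) *with $C=T^{-1}0$ converges strongly to a point of this intersection.*

**Proof** The set $T^{-1}0$ is closed and convex, and all orbits of $S$ are bounded by (1.2). Apply Corollary 2.2. □

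The invariance condition holds, for instance, if $S$ commutes with one resolvent $(J+rT)^{-1}J$, since the fixed point set of this resolvent is $T^{-1}0$.

**Theorem 3.2** *Let $f:E\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous, with $f(x)\to\infty$ as $\|x\|\to\infty$. Let $S:E\to E$ satisfy $f(Sx)\le f(x)$ for all $x$. Then some minimizer of $f$ is a fixed point of $S$, provided that either*

(i) *$E$ is smooth, strictly convex and reflexive, and $S$ is $\varphi$-nonexpansive; or*

(ii) *$E$ is as in Theorem 3.1, and $S$ is uniformly $(\varphi,k)$-Lipschitzian with $1\le k<\sqrt2$.*

**Proof** The minimizers of $f$ form a nonempty weakly compact convex set, which is invariant under $S$. Apply Theorem 2.1 in case (i) and Theorem 2.2 in case (ii). □

**Remark 3.1** Theorems 3.1 and 3.2(ii) both fail for $k=\sqrt2$: take $S$ from Theorem 2.3, $f(x)=\max\{\|x\|,1\}$ and $T=\partial f$. The scheme in Theorem 3.1 uses the generalized projection onto $T^{-1}0$. When $k=1$ and $J$ and $S$ are weakly sequentially continuous, the resolvent schemes of [1] can be used instead to approximate a common solution.
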